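# How Long Can Random Orthogonal Search Keep Improving? Fibonacci Exponents for PROS, TROS and QROS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pure Random Orthogonal Search (PROS) and its triangular and quadratic variants (TROS and QROS) resample one coordinate at a time and keep strict improvements. In this paper, their progress is analyzed without continuity, convexity or separability. Fix the dimension $D\ge2$, and let $F=2,3,5,8,13,\dots$ for $D=2,3,4,5,6,\dots$. We prove that, on every Borel function on a box, the expected number of improvements in $t$ iterations is at most $t^{1-1/F}$, up to logarithmic factors. Up to such factors, the algorithms therefore reach a point whose probability of improvement is at most $\epsilon$ within $\epsilon^{-F}$ expected iterations. If they are stopped after $M$ consecutive failures, they stop within $M^F$ expected iterations. All three exponents are attained by polynomial objectives that depend on $t$, $\epsilon$ or $M$. A parameterless modification of PROS that recycles its old samples lowers the exponent of $1/\epsilon$ from $F$ to at most $D$, which is a strict gain for $D\ge4$.

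**Keywords:** orthogonal search; PROS; records; termination criterion; worst-case analysis; Fibonacci numbers

## 1. Introduction

A black-box algorithm is usually applied to a function about which nothing is known. It is therefore useful to know which of its properties hold for all functions. For pure random search, there is a classical answer: if ties have probability zero, the $t$-th sample improves on all earlier ones with probability $1/t$, whatever the objective [1]. The number of improvements, or records, grows logarithmically.

PROS [2] differs from pure random search by resampling only one coordinate of the best point. Tong, Sung and Wong [3] analyzed it on separable Lipschitz functions, introduced TROS and QROS, and compared the three algorithms through one-step probabilities of improvement. They also noted that a run may be ended after a fixed number of unsuccessful iterations. This raises a question: how long can improvements keep arriving on an arbitrary function? It is not evident that the expected length of such a run is bounded independently of the function. To the best of our knowledge, no uniform bound $o(t)$ on the expected number of improvements has been reported for $D\ge2$.

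Several lines of work come close. Multivariate record theory, for example [4], concerns independent samples and partial orders. Glasmachers [5] bounds the progress of elitist algorithms on measurable functions by the volume removed from the sublevel set. His bound needs a proposal with a bounded $D$-dimensional density, whereas an orthogonal proposal lies on a line. Our upper bound extends this volume idea to several nested time scales. PROS is also a random better-reply dynamic [6] in a potential game. The analyses of response dynamics in [7,8] concern finite games, mainly with random payoffs. Finally, our test functions descend from snake-in-the-box codes [9] and long path problems [10].

Let $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$, and write $F=F_{D+1}$. For fixed $D\ge2$, the contributions of this paper are as follows:

1. On every Borel function, PROS, TROS and QROS make at most $t^{1-1/F}$ expected improvements in $t$ iterations, up to logarithmic factors (Theorem 1). Bounds with exponent $F$ on their settling and stalling times follow (Corollary 1).
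2. Recycling the samples of PROS reduces the exponent of the settling time to at most $D$ (Theorem 2).
3. The exponents in item 1 cannot be improved, even over Lipschitz polynomials with a unique minimizer (Theorem 3).

The following heuristic explains the exponent. Suppose that $d$ coordinates can sustain one improvement per $m$ iterations for a time $T_d$. To keep this rate, coordinate $d+1$ must move once per $T_d$ iterations, so it effectively takes $n_{d+1}=T_d$ values. A path that uses the same line many times admits shortcuts. Hence $T_d\approx m\,n_1\cdots n_{d-1}$ with $n_1=n_2=m$, which gives $T_{d+1}\approx T_dT_{d-1}$.

### Problem Formulation

After rescaling, the search space is $\Omega=[0,1]^D$ with $D\ge2$. We make one assumption.

**Assumption 1.** *The objective $f:\Omega\to\mathbb R$ is Borel measurable.*

Ties and plateaus are allowed. The letters $c$ and $C$ denote positive constants that depend only on $D$ and may change from line to line. Lebesgue measure and cardinality are both written $|\cdot|$.

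## 2. Analysis of PROS, TROS and QROS on Arbitrary Functions

The three algorithms sample a new value $u$ for a coordinate with current value $v$ from the density

$$
q(v,u)=\begin{cases}(g+1)\,(u/v)^g, & 0<u\le v,\\ (g+1)\,\big((1-u)/(1-v)\big)^g, & v<u<1,\end{cases}
$$

where $g=0$ for PROS, $g=1$ for TROS and $g=2$ for QROS. In all cases $q\le3$.

**Algorithm 1: Random Orthogonal Search**

```
Draw x(0) uniformly from Ω
for s = 1, 2, ... do
    Draw j uniformly from {1, ..., D} and u from q(x_j(s-1), ·)
    y ← x(s-1) with coordinate j replaced by u
    x(s) ← y if f(y) < f(x(s-1)), and x(s) ← x(s-1) otherwise
```

**Definition 1 (Probability of Improvement).** *Let*

$$
p_j(x)=\frac1D\int_0^1 q(x_j,u)\,\mathbf 1\{f(u,x_{-j})<f(x)\}\,du,\qquad p(x)=\sum_{j=1}^Dp_j(x).
$$

For PROS, $p(x)\le\epsilon$ means that on average over the $D$ lines through $x$, at most a fraction $\epsilon$ of the line is better than $x$. This is a coordinatewise notion of optimality, not a global one.

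**Definition 2 (Records, Settling Time and Stalling Time).** *$R_t$ is the number of improvements in the first $t$ iterations. The settling time $T_\epsilon$ is the first $s$ with $p(x^{(s)})\le\epsilon$. The stalling time $S_M$ is the first iteration that completes $M$ consecutive failures.*

In Sections 2.1 and 2.2, the initial point is arbitrary. We fix $t\ge2$ and put

$$
h=\lceil\log_2t\rceil+2,\qquad \lambda=88D^2h^{D+4},\qquad \Lambda=\lambda^{2D+2}.
$$

### 2.1. One-Dimensional Estimates

The first lemma says that, apart from a few plateaus, only a small part of each line is hard to improve.

**Lemma 1.** *Let $d$ be a coordinate and $\theta\ge t^{-2}$. There are Borel functions $\phi_0,\dots,\phi_{4h}:\Omega\to(-\infty,\infty]$ such that:*

1. *if $p_d(x)\le\theta$, then $f(x)=\phi_a(x)$ for some $a$;*
2. *the set $\{\phi_0<\infty\}$ meets every line in direction $d$ in length at most $9Dh\theta$;*
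3. *the functions $\phi_1,\dots,\phi_{4h}$ do not depend on $x_d$.*

**Proof.** Take as bins the intervals $[2^{-b-1},2^{-b})$, $1\le b\le2h$, and their reflections about $1/2$. The part of $[0,1]$ that they leave uncovered has length $4^{-h}\le\theta$. If $u$ and $v$ lie in the same bin, then $q(v,u)\ge(g+1)2^{-g}\ge3/4$. For each of the $4h$ bins $Q$, define

$$
\phi_Q(x)=\sup\big\{z\in\mathbb R:\ |\{u\in Q:f(u,x_{-d})<z\}|\le2D\theta\big\}.
$$

These are $\phi_1,\dots,\phi_{4h}$. By monotone convergence, $|\{u\in Q:f(u,x_{-d})<\phi_Q(x)\}|\le2D\theta$. If $x_d\in Q$ and $p_d(x)\le\theta$, the bound $q\ge3/4$ gives $f(x)\le\phi_Q(x)$.

Put $\phi_0(x)=f(x)$ if $x_d$ is uncovered, or if $x_d\in Q$ and $f(x)<\phi_Q(x)$. Put $\phi_0(x)=\infty$ otherwise. Then item 1 holds, and the length in item 2 is at most $\theta+8Dh\theta$. $\square$

The second lemma is a crude relative of Daniels' inequality for empirical distributions [11].

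**Lemma 2.** *Let $\nu$ be a finite measure on $\mathbb R$, let $z_0\in\mathbb R$, and let $\hat\nu$ be a random measure with $\mathbb E\hat\nu\le\nu/\lambda$. With probability at least $1-2h/\lambda$, the implication*

$$
\hat\nu(V)\ge b\ \Longrightarrow\ \nu(V)\ge b \tag{1}
$$

*holds for all intervals $V=[z,z_0)$ and all integers $1\le b\le t$.*

**Proof.** For a power of two $\beta\le t$, let $U_\beta$ be the union of those intervals $V$ with $\nu(V)<2\beta$. The intervals are nested, so $\nu(U_\beta)\le2\beta$. Markov's inequality gives $P\{\hat\nu(U_\beta)\ge\beta\}\le2/\lambda$. If (1) fails and $\beta\le b<2\beta$, then $V\subseteq U_\beta$ and $\hat\nu(U_\beta)\ge\beta$. There are at most $h$ values of $\beta$. $\square$

### 2.2. Multi-Dimensional Functions

Let $\tau_i$ be the iteration of the $i$-th improvement, with $\tau_0=0$. Write $X_i=x^{(\tau_i)}$ and $W_i=\tau_i-\tau_{i-1}$. Fix a power of two $N$ with $h\le N\le t$, and put $m=t/N$. We study the event $\mathcal E=\{\tau_{N+1}\le t\}$.

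**Definition 3 (Block).** *For a power of two $k\le N$, a block of size $k$ is a set $B=\{bk+1,\dots,(b+1)k\}\subseteq\{1,\dots,N\}$. Its starting time is $\tau_B=\tau_{bk}$, and its starting point is $X_B=X_{bk}$. Its duration is $\tau_{(b+1)k}-\tau_{bk}$, and its range is $V_B=[f(X_{(b+1)k}),f(X_{bk}))$.*

Disjoint blocks have disjoint ranges. This is where monotonicity of the search enters.

**Definition 4 (Type).** *For $i\le N$, let $k_j(i)$ be the least size of a block that contains both $i$ and an improvement $i'\le i$ along coordinate $j$. If there is no such block, let $k_j(i)=2N$. Let $w(i)$ be the least power of two that is at least $W_i$. The type of $i$ is $(w(i),k_1(i),\dots,k_D(i))$.*

On $\mathcal E$, there are at most $h^{D+1}$ possible types. We use the following property repeatedly.

**(A)** Let $B\ni i$ be a block. If $|B|<k_j(i)$, then $X_i$ and $X_B$ agree in coordinate $j$. If $|B|\ge k_j(i)$, then coordinate $j$ of $X_i$ was proposed in one of the iterations $\tau_B+1,\dots,\tau_i$.

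We next define a family of tests on blocks. Fix a possible type. Exactly one $k_j$ equals $1$, so we may relabel the coordinates to have

$$
1=k_1<k_2\le\dots\le k_D\le k_{D+1}:=2N.
$$

Call $e\in\{1,\dots,D\}$ a *break* if $k_e<k_{e+1}$. The first break is $1$. For a break $e$, let $e'$ be the preceding break, with $e'=0$ when $e=1$. Put $n_1=w$ and $n_j=\lambda mk_j$ for $j\ge2$.

Fix a break $d$ and set $\theta=2\lambda/(wk_d)\ge t^{-2}$. Fix one of the functions $\phi_a$ given by Lemma 1 for this $d$ and $\theta$. If $a\ge1$, call coordinate $d$ *idle*. No other coordinate is idle. For $0\le e\le d$, define a measure on $\mathbb R$ by

$$
\mu_e^x(V)=P\{\phi_a(U_1,\dots,U_e,x_{e+1},\dots,x_D)\in V\},
$$

where the $U_j$ are independent and uniform on $[0,1]$. It depends on $x$ only through the non-idle coordinates $j>e$. Let $\kappa_j=1$ if $j$ is idle and $\kappa_j=3n_j$ otherwise. Put $\Gamma_e=\prod_{j\le e}\lambda\kappa_j$, with $\Gamma_0=1$.

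Now let $e\le d$ be a break, and let $B$ be a block of size $k_e$ with $\tau_B<\infty$. Replace each non-idle coordinate $j\in(e',e]$ of $X_B$ by a value proposed for that coordinate in the $\lfloor n_e\rfloor$ iterations after $\tau_B$. Let $Y_B$ be the set of all points obtained in this way, and let

$$
\hat\mu_B=\sum_{y\in Y_B}\mu_{e'}^y .
$$

Different coordinates are proposed in different iterations, and each proposal has conditional density at most $3$. Also, $n_j=n_e$ for $j\in(e',e]$. Summing over the choices of iterations gives

$$
\mathbb E\big[\hat\mu_B\mid\text{history up to }\tau_B\big]\le\Big(\prod_{e'<j\le e}\kappa_j\Big)\mu_e^{X_B}.
$$

We say that $B$ *passes the test* for the chosen type and the chosen $d,a,e$ if the conclusion of Lemma 2 holds with

$$
\hat\nu=\Gamma_{e'}\hat\mu_B,\qquad \nu=\Gamma_e\mu_e^{X_B},\qquad z_0=f(X_B).
$$

By Lemma 2, applied conditionally on the history, a block fails a given test with probability at most $2h/\lambda$.

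**Definition 5 (Good Index).** *On $\mathcal E$, an index $i\le N$ is good if:*

- *(G1) $w(i+1)\ge w(i)$;*
- *(G2) every block $B\ni i$ has duration at most $\lambda m|B|$;*
- *(G3) $k_j(i)\,p_j(X_i)\,W_{i+1}\le\lambda$ for every $j$ with $k_j(i)\le N$;*
- *(G4) every block containing $i$ passes all its tests, for all types.*

**Lemma 3.** *If $P(\mathcal E)>1/2$, some outcome in $\mathcal E$ has at least $N/\lambda$ good indices of a common type.*

**Proof.** On $\mathcal E$, $w(i)$ takes fewer than $h$ values. Among any $h$ consecutive indices, one therefore satisfies (G1). This gives at least $N/(2h)$ such indices.

The durations of the blocks of size $k$ sum to at most $t=mN$. Those violating (G2) thus cover at most $N/\lambda$ indices for each $k$, and at most $hN/\lambda$ in total.

For (G3), start at any stopping time and sum $p_j(x^{(s-1)})$ over the subsequent iterations $s$, up to and including the first improvement along $j$. The expectation of this sum is the probability that such an improvement occurs, so it is at most $1$. For $2\le k\le N$, apply this at the start of each of the $2N/k$ blocks of size $k/2$. An index with $k_j(i)=k$ comes before every improvement along $j$ in its block of size $k/2$. For $k=1$, apply it at each $\tau_i$. In both cases,

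$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i:\,k_j(i)=k}k\,p_j(X_i)W_{i+1}\Big]\le2N.
$$

The expected number of indices violating (G3) is therefore at most $2DhN/\lambda$.

There are at most $h^{D+1}\cdot D\cdot5h\cdot D$ choices of a type and $d,a,e$. For each choice, the failing blocks cover at most $2hN/\lambda$ indices in expectation.

Altogether, the expected number of indices violating (G2), (G3) or (G4) on $\mathcal E$ is at most $11D^2h^{D+3}N/\lambda=N/(8h)$. By Markov's inequality, some outcome in $\mathcal E$ has at most $N/(4h)$ of them. It has at least $N/(4h)$ good indices, of which at least $N/(4h^{D+2})\ge N/\lambda$ share a type. $\square$

**Lemma 4.** *Suppose that an outcome in $\mathcal E$ has a set $I$ of at least $N/\lambda$ good indices of a common type. With the coordinates relabeled as above, every break $d$ satisfies*

$$
k_{d+1}\le\Lambda\,m^{d-1}k_1\cdots k_{d-1}. \tag{2}
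$$

**Proof.** For $i\in I$, condition (G1) gives $W_{i+1}>w/2$, so (G3) gives $p_d(X_i)\le\theta$. By Lemma 1, $I$ is the union of the sets

$$
I_a=\{i\in I:\phi_a(X_i)=f(X_i)\},\qquad 0\le a\le4h.
$$

Fix $a$. We prove by induction on the break $e\le d$ that every block $B$ of size $k_e$ satisfies

$$
|I_a\cap B|\le\Gamma_e\,\mu_e^{X_B}(V_B). \tag{3}
$$

We may assume that $B$ meets $I_a$. Its duration is then at most $n_e$, by the definition of $w$ if $e=1$ and by (G2) otherwise. Let $i\in I_a\cap B$. By (A), some point of $Y_B$ agrees with $X_i$ in all non-idle coordinates $j>e'$. Hence

$$
\mu_{e'}^{X_i}\le\hat\mu_B. \tag{4}
$$

If $e=1$, then $B=\{i\}$ and $\mu_0^{X_i}$ is the unit mass at $f(X_i)\in V_B$. Thus $|I_a\cap B|\le\Gamma_{e'}\hat\mu_B(V_B)$.

If $e>1$, consider the blocks $B'\subset B$ of size $k_{e'}$ that meet $I_a$. For $i\in I_a\cap B'$, property (A) shows that $X_{B'}$ and $X_i$ agree in all coordinates $j>e'$. The induction hypothesis, (4) and the disjointness of ranges give

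$$
|I_a\cap B|\le\Gamma_{e'}\sum_{B'}\mu_{e'}^{X_{B'}}(V_{B'})\le\Gamma_{e'}\hat\mu_B(V_B).
$$

In both cases, $B$ passes its test by (G4). Applying (1) with $b=|I_a\cap B|$ proves (3).

Now let $A$ be a block of size $k_{d+1}/2$. If a block $B\subseteq A$ of size $k_d$ meets $I_a$, then (A) gives $\mu_d^{X_B}=\mu_d^{X_A}$. Summing (3) over these blocks yields

$$
|I_a\cap A|\le\Gamma_d\,\mu_d^{X_A}(\mathbb R).
$$

Put $\Pi=\prod_{j\le d}3\lambda n_j$. For $a=0$, the right side is at most $9Dh\theta\Pi$ by Lemma 1. For $a\ge1$, it is at most $\Pi/(3n_d)\le\theta\Pi$. Here we used $n_d\theta\ge1$. This is immediate for $d=1$, and for $d>1$ it follows from $w\le2\lambda m$, a consequence of (G2). Moreover,

$$
\theta\Pi=2\cdot3^d\lambda^{2d}m^{d-1}k_1\cdots k_{d-1}.
$$

Summing over $a$ and over the $2N/k_{d+1}$ blocks $A$, we obtain

$$
\frac N\lambda\le|I|\le\frac{2N}{k_{d+1}}\cdot22Dh\,3^d\lambda^{2d}m^{d-1}k_1\cdots k_{d-1}.
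$$

Since $44Dh\,3^D\le\lambda$, inequality (2) follows. $\square$

**Theorem 1.** *Let $D\ge2$ and $F=F_{D+1}$. For PROS, TROS and QROS, every Borel function $f$, every initial point and every $t\ge2$,*

$$
\mathbb E[R_t]\le C\,t^{1-1/F}(\ln t)^{2(D+1)(D+4)}.
$$

**Proof.** Suppose that $P(\mathcal E)>1/2$, and take the type given by Lemma 3. Put $y_j=mk_j\ge1$. By Lemma 4,

$$
y_{d+1}\le\Lambda m\,y_1\cdots y_{d-1}
$$

for every break $d$. The same inequality holds for every other $d\le D$, because then $y_{d+1}=y_d$ and the right side is non-decreasing in $d$. Since $y_1=m$ and

$$
1+F_1+\dots+F_{d-1}=F_{d+1}, \tag{5}
$$

induction gives $y_j\le(\Lambda m)^{F_j}$. As $y_{D+1}=2t$, we get $\Lambda m\ge t^{1/F}$, that is, $N\le\Lambda t^{1-1/F}$.

Now let $N$ be the least power of two exceeding $\Lambda t^{1-1/F}$. Then $P\{R_t\ge N+1\}\le1/2$ from every initial point; this is trivial if $N>t$. The strong Markov property gives $P\{R_t\ge b(N+1)\}\le2^{-b}$ for all integers $b\ge1$. Hence $\mathbb E[R_t]\le2(N+1)$. $\square$

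**Corollary 1.** *Under the assumptions of Theorem 1, for $0<\epsilon\le1/2$ and $M\ge2$,*

$$
\mathbb E[T_\epsilon]\le C\epsilon^{-F}\ln^C(1/\epsilon),\qquad \mathbb E[S_M]\le CM^F\ln^CM.
$$

*Moreover, the point at which the algorithm stalls satisfies*

$$
P\Big\{p(x^{(S_M)})>\frac{F\ln M}{M}\Big\}\le\frac{C\ln^CM}{M}.
$$

**Proof.** By Theorem 1, there is a multiple $t$ of $M$ with $t\le CM^F\ln^CM$ such that $\mathbb E[R_t]\le t/(2M)$ from every initial point. A period of $t$ iterations without $M$ consecutive failures contains at least $t/M$ improvements. This has probability at most $1/2$. Hence $P\{S_M>bt\}\le2^{-b}$ and $\mathbb E[S_M]\le2t$.

The same decomposition into periods gives $\mathbb E[R_{S_M}]\le t/M$. A newly reached point with $p>F\ln M/M$ is followed by $M$ failures with conditional probability at most $M^{-F}$. The probability of stalling at such a point is therefore at most $(1+t/M)M^{-F}$.

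Finally, take $M=\lceil1/\epsilon\rceil$. Then

$$
\epsilon t\,P\{T_\epsilon\ge t\}\le\mathbb E\sum_{s<t}p(x^{(s)})=\mathbb E[R_t]\le\epsilon t/2.
$$

The Markov property gives $\mathbb E[T_\epsilon]\le2t$. $\square$

## 3. Modified PROS with Recycled Samples

The heuristic of Section 1 attributes the large exponent to rare hits on narrow targets. Such hits occur because PROS keeps drawing fresh numbers. In this section, we limit them by trying the old numbers first.

### 3.1. Recycled Random Orthogonal Search (RROS)

**Algorithm 2: Recycled Random Orthogonal Search**

```
Draw x uniformly from Ω, evaluate it, and set G_j ← {x_j} for every j
for n = 2, 3, ... do
    Add a fresh uniform number to each pool G_j
    while some unevaluated point y is obtained from x by replacing
          one coordinate x_j with a member of G_j do
        Evaluate such a point y
        x ← y if f(y) < f(x)
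```

Like PROS, RROS has no parameters, changes one coordinate at a time and uses only comparisons. Unlike PROS, it stores its samples and the points already evaluated. We count one iteration per evaluation, and we define $T_\epsilon$ with the same function $p$ as for PROS.

### 3.2. Analysis of the Modified Algorithm

The proof is a union bound of the kind used in sample compression [12].

**Theorem 2.** *For RROS, every Borel function $f$ and $0<\epsilon\le1/2$,*

$$
\mathbb E[T_\epsilon]\le C\big(\epsilon^{-1}\ln(1/\epsilon)\big)^D.
$$

**Proof.** At the end of round $n$, at most $n^D$ points have been evaluated. No evaluated point is better than the current point, so no replacement from a pool improves it.

Choose one of the $n$ samples in each pool by its index, and let $y$ be the resulting point. Given $y$, the other samples are independent and uniform. None of them improves $y$ with probability

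$$
\prod_j\big(1-Dp_j(y)\big)^{n-1}\le\exp\big(-D(n-1)p(y)\big).
$$

Round $n$ therefore ends at a point with $p>\epsilon$ with probability at most $n^D\exp(-D(n-1)\epsilon)$. For any $n_0\ge2$, it follows that

$$
\mathbb E[T_\epsilon]\le n_0^D+\sum_{n\ge n_0}(n+1)^Dn^D\exp\big(-D(n-1)\epsilon\big).
$$

For $n_0=\lceil C\epsilon^{-1}\ln(1/\epsilon)\rceil$ with $C$ large, the $n$-th term is at most $n^{-D}$. $\square$

## 4. Worst-Case Test Functions

In this section, we show that the exponents of Section 2 are sharp. The test function is a narrow valley that winds around a torus, with a different width and speed in each coordinate.

### 4.1. Construction of the Valley

Let $m$ be a large integer, let $\sigma$ be either $1$ or $\ln^2m$, and put $\gamma=1/(60^DD^2)$. Define $n_1=n_2=m$, $K_1=K_2=1$ and

$$
K_{d+1}=\gamma\,n_1\cdots n_{d-1}\quad(2\le d\le D),\qquad n_j=\lfloor mK_j/\sigma\rfloor\quad(3\le j\le D).
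$$

Write $K=K_{D+1}$. By (5) and induction, $n_j$ and $mK_j$ lie between $c\,\sigma^{-C}m^{F_j}$ and $m^{F_j}$. In particular, both sequences are non-decreasing for large $m$, and

$$
c\,\sigma^{-C}m^F\le mK\le m^F. \tag{6}
$$

**Definition 6 (State).** *Given real numbers $k_j\in[K_j,2K_j]$, a state is a vector $a\in\mathbb Z_{\ge0}^D$ for which some $z\in[0,K]$ satisfies $|a_jk_j-z|\le k_j$ for all $j$. We call $z$ a position of $a$.*

**Lemma 5.** *For large $m$, the numbers $k_j$ can be chosen so that the following holds for all states $a,a'$ and every $j$. If $a_i\equiv a_i'\pmod{n_i}$ for all $i\ne j$, then $a_i=a_i'$ for all $i\ne j$.*

**Proof.** Choose the $k_i$ independently and uniformly from $[K_i,2K_i]$. Suppose that $a,a',j$ violate the statement and have positions $z\le z'$. Put $\delta=\lfloor z'-z\rfloor$. For $i\ne j$, write $a_i'-a_i=r_in_i$. Then

$$
|r_in_ik_i-\delta|\le2k_i+1\le5K_i. \tag{7}
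$$

For $m>10$, this excludes $r_i<0$. Some $r_i$ is positive, so $\delta>5$. Let $d\in\{2,\dots,D\}$ be the largest index with $\delta>5K_d$. Then $\delta\le5K_{d+1}$, and (7) forces $r_i\ge1$ for all $i\le d$ other than $j$.

Fix an integer $\delta$ with $5K_d<\delta\le5K_{d+1}$, and fix $i\le d$. A given $r\ge1$ satisfies (7) with probability at most $10/(rn_i)$. Only values $r\in[\rho/3,2\rho]$, where $\rho=\delta/(n_iK_i)$, can satisfy it. Their reciprocals sum to at most $6$. Thus (7) has a positive solution with probability at most $60/n_i$, independently for different $i$.

Since the $n_i$ are non-decreasing, the probability of a violation is at most

$$
\sum_{d=2}^D5K_{d+1}\,\frac{d\,60^{d-1}}{n_1\cdots n_{d-1}}\le5\gamma D^2\,60^{D-1}<1.\qquad\square
$$

Fix such numbers $k_j$. For each $j$, divide $[1/3,2/3)$ into $n_j$ equal half-open *cells*, indexed by the residues modulo $n_j$. For $\alpha\ge1$, let $J_j(\alpha)$ be the cell indexed by $\alpha\bmod n_j$. Let $J_j(0)=[0,1]\setminus[1/3,2/3)$. The *box* of a state is $J(a)=\prod_jJ_j(a_j)$.

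By Lemma 5, two boxes that meet the same line in direction $j$ belong to states that agree outside coordinate $j$. Since $D\ge2$, distinct boxes are disjoint. Define

$$
f_0(x)=\begin{cases}-(a_1+\dots+a_D), & x\in J(a)\text{ for a state }a,\\ 1, & \text{otherwise.}\end{cases}
$$

### 4.2. Analysis of the Algorithms in the Valley

Let $f$ be any Borel function with $|f-f_0|<1/2$. With probability $(2/3)^D$, the initial point lies in $J(0)$. We condition on this event until the proof of Theorem 3.

The current point then always lies in a box. A proposal in another box is accepted exactly when it increases a coordinate of the state. Hence the state is non-decreasing in each coordinate. On the middle third, $1/3\le q\le3$. An iteration therefore proposes a given cell of coordinate $j$ with conditional probability between $1/(9Dn_j)$ and $1/(Dn_j)$.

We need two further facts. Put $y=\min(a_1k_1,a_2k_2)$, and call a change of $a_1$ or $a_2$ a *fast move*.

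**(B)** Let the current state be $a$, and let $\alpha\ge a_j$ be an integer. Suppose that $\alpha k_j\le K$ and $\alpha k_j\le(a_i+1)k_i$ for all $i\ne j$. Then a proposal in $J_j(\alpha+1)$ is accepted and sets $a_j=\alpha+1$. Indeed, if $z$ is a position of $a$, then $\max(z,\alpha k_j)$ is a position of the new vector.

**(C)** Every state satisfies $|a_1k_1-a_2k_2|\le4$. A fast move therefore increases $y$ by at most $4$. Each of $a_1,a_2$ has at most $8$ larger values available, so an iteration is a fast move with conditional probability at most $8/m$.

**Lemma 6.** *For $\sigma=1$, with probability at least $1/2$, there are at least $K/4$ improvements in the first $36D^2m^F$ iterations.*

**Proof.** As long as $\min_ja_jk_j\le K$, fact (B) applies to a minimizing coordinate with $\alpha=a_j$. The potential $\sum_jn_ja_j$ then increases by at least $1/(9D)$ per iteration in conditional expectation. It never exceeds

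$$
\sum_jn_j(K/K_j+1)\le2DmK.
$$

The expected time until $\min_ja_jk_j>K$ is thus at most $18D^2mK\le18D^2m^F$. At that time $y>K$, which requires at least $K/4$ fast moves by (C). Markov's inequality completes the proof. $\square$

**Lemma 7.** *Let $\sigma=\ln^2m$ and $H=\lfloor mK/100\rfloor$. With probability tending to $1$ as $m\to\infty$, uniformly in $f$, we have $p(x^{(s)})\ge1/(9Dm)$ for all $s\le H$.*

**Proof.** For $3\le j\le D+1$, put $L_j=\lfloor mK_j/100\rfloor$. Consider all windows of $L_j$ consecutive iterations among the first $H$, and impose two requirements:

1. Each window contains fewer than $K_j/5$ fast moves.
2. If $j\le D$, each window contains a proposal in every cell of coordinate $j$.

By (C) and the Chernoff bound, a given window violates the first requirement with probability at most $\exp(-cK_j)\le\exp(-cm)$. It misses a given cell with probability at most $\exp(-L_j/(9Dn_j))\le\exp(-c\ln^2m)$. The numbers of windows and cells are polynomial in $m$. Both requirements therefore hold with probability tending to $1$.

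Assume that they hold. Up to time $H$, the value $y$ increases by less than $K_j$ in any $L_j$ or fewer consecutive iterations. In particular, $y<K$ throughout. We claim that throughout,

$$
y\le(a_j+1)k_j\quad\text{for all }j. \tag{8}
$$

This is trivial for $j=1,2$. Suppose that it first fails at time $s$, for some $j\ge3$, and let $\alpha$ be the value of $a_j$ at that time. Then $y>(\alpha+1)k_j\ge K_j$ at time $s$. Hence $s>L_j$, and $y>\alpha k_j$ at all times from $s-L_j$ to $s$.

One of the iterations $s-L_j+1,\dots,s$ proposes the cell $J_j(\alpha+1)$. Just before it, (8) holds and $a_j\le\alpha$, so (B) applies. That iteration sets $a_j=\alpha+1$. This contradicts the monotonicity of $a_j$ and proves (8).

By (8), fact (B) applies at every time $s\le H$ to a coordinate $j\in\{1,2\}$ with $a_jk_j=y$, taking $\alpha=a_j$. Thus $p(x^{(s)})\ge1/(9Dm)$. $\square$

**Theorem 3.** *Let $D\ge2$, and run PROS, TROS or QROS from a uniform initial point. For all sufficiently large $t$, $1/\epsilon$ and $M$, each of the inequalities*

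$$
R_t\ge c\,t^{1-1/F},\qquad T_\epsilon\ge\frac{c\,\epsilon^{-F}}{\ln^C(1/\epsilon)},\qquad S_M\ge\frac{c\,M^F}{\ln^CM}
$$

*holds with probability at least $\frac14(2/3)^D$ for a suitable polynomial objective. The polynomial depends on $t$, $\epsilon$ or $M$, respectively. It is $1$-Lipschitz on $\Omega$ and has a unique minimizer there.*

**Proof.** First consider any Borel $f$ with $|f-f_0|<1/2$, and use (6).

- For $R_t$, apply Lemma 6 with $m=\lfloor(t/(36D^2))^{1/F}\rfloor$.
- For $T_\epsilon$, apply Lemma 7 with $m=\lfloor1/(10D\epsilon)\rfloor$. This gives $T_\epsilon>H$.
- For $S_M$, apply Lemma 7 with $m=\lfloor M/\ln^2M\rfloor$. The probability that some time $s\le H$ with $p(x^{(s)})\ge1/(9Dm)$ is followed by $M$ failures is at most $(H+1)\exp(-M/(9Dm))$, which tends to $0$. Outside this event, the conclusion of Lemma 7 gives $S_M>H$.

In each case, the event obtained has unconditional probability at least $\frac12(2/3)^D$. It is decided within a number $t'$ of iterations that does not depend on $f$.

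It remains to pass to polynomials. Given $\zeta>0$, the Lusin and Weierstrass theorems give a polynomial $f_1$ with $|f_1-f_0|<1/4$ outside a Borel set $Z$ of measure at most $\zeta$. Add to $f_1$ a small positive multiple of $\|x-x^*\|^2$, where $x^*$ minimizes $f_1$ on $\Omega$. Then $f_1$ has a unique minimizer, and $|f_1-f_0|<1/2$ outside $Z$.

Let $f=f_1$ outside $Z$ and $f=f_0$ on $Z$. With common randomness, the runs on $f$ and $f_1$ coincide until a point of $Z$ is evaluated. Every coordinate of a point evaluated by iteration $t'+1$ comes from the initial point or from one of $t'+1$ proposals. Each such point therefore lies in $Z$ with probability at most $(1+3(t'+1))^D\zeta$. Letting $\zeta\to0$ transfers the bounds on $R_t$ and $S_M$.

At a current point outside $Z$, the probabilities of improvement for $f$ and $f_1$ differ by at most the conditional probability that the next proposal lies in $Z$. The expectation of this quantity tends to $0$ by the same estimate. Since $1/(9Dm)>\epsilon$, the bound on $T_\epsilon$ transfers as well.

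Finally, multiplying $f_1$ by a small positive constant makes it $1$-Lipschitz and changes no comparison. $\square$

Table 1 summarizes the results. From $D=4$ on, RROS has a strictly smaller worst-case settling exponent than PROS.

**Table 1.** Worst-case exponents, ignoring logarithmic factors.

| Quantity | $D=2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
|---|---|---|---|---|---|---|
| $\mathbb E[R_t]$ for PROS, TROS, QROS (exact) | 1/2 | 2/3 | 4/5 | 7/8 | 12/13 | 88/89 |
| $\mathbb E[T_\epsilon]$ and $\mathbb E[S_M]$ for PROS, TROS, QROS (exact) | 2 | 3 | 5 | 8 | 13 | 89 |
| $\mathbb E[T_\epsilon]$ for RROS (upper bound) | 2 | 3 | 4 | 5 | 6 | 10 |

## 5. Future Work

Two questions remain open. The first is whether the logarithmic factor in Theorem 1 can be removed. The lower bound on $R_t$ has no such factor. The second is to find the smallest settling exponent attainable by a greedy orthogonal search with memory. Theorem 2 shows that it is at most $D$.

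## 6. Conclusions

In this paper, we determined how long PROS, TROS and QROS can keep improving an arbitrary Borel function in a fixed dimension $D\ge2$. Up to logarithmic factors, the worst-case expected number of improvements is $t^{1-1/F_{D+1}}$, and the worst-case settling and stalling times have exponent $F_{D+1}$. Stopping after a fixed number of failures is therefore justified for every Borel objective, in the coordinatewise sense of Corollary 1. The triangular and quadratic distributions leave these exponents unchanged. Recycling old samples lowers the settling exponent of PROS in every dimension from four on.
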